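# Learning Equal-Width DNF with Queries: Random Deletions and the Exponent $\log s$

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free learning of DNF formulas is believed to be intractable, even with membership queries. Alman, Nadimpalli, Patel and Servedio (2025) showed that if all $s$ terms have the same size, then $\exp(\log^{O(1)}(ns))$ time suffices for PAC learning with queries. They expected an extension to Angluin's exact model. We give randomized algorithms with running time $\mathrm{poly}(n)\cdot s^{O(\log s)}$ in both models. In particular, equal-width formulas with $2^{O(\sqrt{\log n})}$ terms are learnable in polynomial time. Assuming the hardness of learning juntas and the existence of quasipolynomially secure signatures, the exponent cannot be reduced to $o(\log s)$. Our algorithms run a local search over subcubes. Each step deletes a random set of literals, at a rate set by the distance from the hidden term to the nearest term found so far.

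## 1 Introduction

The learnability of DNF formulas has been studied since Valiant (1984) introduced the PAC model. Under the uniform distribution, long terms are rarely satisfied and can be ignored. Under an arbitrary distribution they may account for every positive example. Membership queries do not obviously help: when the learner perturbs a positive example, a short term can switch on and conceal the long term being probed.

Alman et al. (2025a) showed that this obstruction weakens for *exact DNFs*, whose terms all have the same number of literals. They PAC learn this class with membership queries in time $\exp(\log^{O(1)}(ns))\cdot\mathrm{poly}(1/\varepsilon)$. In their footnote 4, they state the belief that the class can also be learned in the exact model of Angluin (1988). This leaves the question: *how much time does it take to learn an exact DNF, and can it be identified exactly in that time?*

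We answer both parts. Our contributions are the following.

**Upper and lower bounds with matching exponents.** We prove upper bounds in both models (Theorems 3 and 4), and a conditional lower bound (Proposition 1).

> **Informal Theorem.** With membership queries, $s$-term exact DNFs on $n$ variables can be learned in time $\mathrm{poly}(n)\cdot s^{O(\log s)}$, either *(1)* exactly, from equivalence queries, or *(2)* under any distribution, from random examples. Under hardness assumptions for juntas and signatures, time $(ns)^{o(\log s)}$ does not suffice.

The degree of the polynomial in $n$ is an absolute constant, whatever the size of the terms. The algorithms also tolerate terms whose sizes differ by a small additive amount.

**A local search that avoids known terms.** The main difficulty is to keep the search from returning to terms it has already found. We delete literals at random, using one rate inside the nearest known term and another outside it. With probability $s^{-O(\log s)}/n$, a single deletion step moves away from all known terms at once.

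**Optimal list decoding of one term.** For arbitrary DNFs, Alman et al. (2025a) find a list containing some term in time $(ns)^{O(\log(ns))}$. A simple version of our search does this in time $n^{O(\log s)}$, which is unconditionally optimal (Proposition 2).

### 1.1 Related work

**General DNF formulas.** Klivans and Servedio (2004) learn DNFs under any distribution in time $2^{O(n^{1/3}\log n\log s)}$. With queries, Blum and Rudich (1995) achieve $\mathrm{poly}(n,2^s)$, and Alman et al. (2025b) achieve $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt s)}$. The last bound is polynomial only up to roughly $\log^2 n$ terms. Angluin and Kharitonov (1995) show, using signatures, that membership queries do not help with polynomial-time learning of general DNFs.

**Exact DNF formulas.** The closest work is Alman et al. (2025a). Their algorithm maintains a list of candidate terms, expands it to nearby terms, and prunes candidates that fail a sampling test. It reaches distant terms through locally mixing random walks. We keep their idea of a tested list together with its neighborhood, and we use a different search for distant terms.

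Appendix A gives the origins of our other tools.

## 2 Background

### 2.1 DNF formulas, and learning with queries

An *$(s,k,\Delta)$-DNF* is a disjunction of at most $s$ terms, each with between $k-\Delta$ and $k$ literals. We assume $s\ge2$ and $k\le n$. Exact DNFs are the case $\Delta=0$. We fix one such representation of the target $f:\{0,1\}^n\to\{0,1\}$ and call its terms the *target terms*. There are three kinds of access to $f$:

1. **Membership queries** return $f(x)$ for a chosen $x$.
2. **Equivalence queries** take a hypothesis $h$. They either confirm that $h\equiv f$ or return an adversarially chosen point where $h$ and $f$ differ.
3. **Random examples** are pairs $(x,f(x))$, with $x$ drawn from an unknown distribution.

The learner is given $s,k,\Delta$. If $k$ is unknown, our algorithms can try each value with a time cutoff, which costs a factor of $n+1$.

### 2.2 Notation for terms

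A *term* is a set of literals containing no complementary pair. We identify a point $x$ with the set of $n$ literals it satisfies. Thus $x$ satisfies $T$ exactly when $T\subseteq x$. A point is *positive* if $f(x)=1$, and *negative* otherwise. A term $C$ is *dense* if at least half of the points containing $C$ are positive.

We often use the triangle inequality $|A\setminus C|\le|A\setminus B|+|B\setminus C|$.

## 3 Theory

We first give the lower bound, and then the algorithms that meet it. Complete proofs are in Appendix B.

### 3.1 Lower bound: juntas behind signatures

A $k$-junta is a function that depends on at most $k$ variables.

**Assumption 1 (Juntas).** No algorithm running in time $m^{o(\log m)}$ learns $\lfloor\log_2m\rfloor$-juntas on $m$ variables from uniform examples. Here, learning means producing, with probability at least $1/2$, a randomized circuit with error at most $1/10$.

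For comparison, the algorithm of Valiant (2015) takes time about $m^{0.6k}$ for $k$-juntas.

**Assumption 2 (Signatures).** There is a polynomial-time signature scheme for $m$-bit messages, with perfect correctness and deterministic verification, that has the following property. Circuits of size $m^{O(\log m)}$ with a signing oracle forge a signature on a new message with probability $o(1)$.

Such schemes follow from subexponentially hard one-way functions (Rompel, 1990).

**Proposition 1.** *Under Assumptions 1 and 2, no algorithm with membership queries PAC learns $s$-term exact DNFs, with error $1/10$ and confidence $2/3$, in time $(ns)^{o(\log s)}$. This holds even if the hypothesis may be any circuit.*

The proof is the reduction of Angluin and Kharitonov (1995), applied to juntas. All terms in the resulting formula have logarithmic size, so they can be padded to equal size at polynomial cost.

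### 3.2 Upper bounds: local search over dense terms

Everything starts from one fact: a dense term contains all but $O(\log s)$ literals of some target term. This already suffices to locate one term of an arbitrary DNF.

**Proposition 2.** *Let $f$ be any $s$-term DNF. Given a positive point and membership queries, one can compute in time $n^{O(\log s)}$ a list that contains a target term with probability $0.99$. If $\log_2s\le\sqrt n$, any algorithm with this guarantee needs lists of size $n^{\Omega(\log s)}$.*

The term found may have nothing to do with the given point. For learning, we must approximate a term that the point satisfies, and here equal sizes matter.

**Theorem 3 (Exact learning).** *A randomized algorithm with membership and equivalence queries identifies every $(s,k,\Delta)$-DNF, with probability at least $1-\delta$, in time*
$$\mathrm{poly}(n,\log(1/\delta))\cdot(s+\Delta)^{O(\log s+\Delta)}.$$
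*It makes $s^{O(\log s+\Delta)}$ equivalence queries, each with a DNF hypothesis.*

**Theorem 4 (PAC learning).** *A randomized algorithm with membership queries learns every $(s,k,\Delta)$-DNF under every distribution, to error $\varepsilon$ with probability at least $1-\delta$, in time*
$$\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\cdot(s+\Delta)^{O(\log s+\Delta)}.$$
*It uses $O\big((ns\log(2/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ examples and outputs a DNF with $O(s\log(2/\varepsilon))$ terms.*

*Proof sketch.* Take $\Delta=0$. We keep at most $s$ *centers*, each within $O(\log s)$ literals of a different target term. Given a positive point, we repeatedly shorten a dense term $C$ while keeping it away from every center.

Suppose $C$ nearly contains the target term $T$. Let $A$ be the center nearest to $T$, and let $D=|A\setminus T|$. Every center has at least $D$ literals outside $T$. Deleting the literals outside $T$ at rate about $(\log s)/D$ therefore hits every center $\Omega(\log s)$ times.

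We imitate this deletion without knowing $T$. Since $A$ and $T$ have almost the same size, $T$ has only about $D$ literals outside $A$. Blind deletion outside $A$ thus removes $O(\log s)$ literals of $T$. Each can be restored by a guess among $s$ candidates. Inside $A$, only $O(\log s)$ deletions are needed, and a preprocessing step lets us guess each with probability $1/\mathrm{poly}(s)$.

Once every positive point seen so far satisfies a term near a center, a search tree of depth $O(\log s)$ and degree $s$ supplies the missing literals.

## 4 Conclusion

Exact DNFs can be learned with queries in time $\mathrm{poly}(n)\cdot s^{O(\log s)}$, in both the exact and the PAC model. Under Assumptions 1 and 2, the exponent is optimal up to a constant, and it is already required by terms of logarithmic size.

**Limitations.** The lower bound for learning is conditional. Our algorithms are randomized, and we have not optimized the constant in the exponent. We do not claim that the dependence on $\Delta$ is optimal.

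## References

- Alman, J., Nadimpalli, S., Patel, S., and Servedio, R. A. (2025a). DNF learning via locally mixing random walks. *STOC*. arXiv:2505.18839.
- Alman, J., Nadimpalli, S., Patel, S., and Servedio, R. A. (2025b). Faster exact learning of $k$-term DNFs with membership and equivalence queries. *FOCS*.
- Angluin, D. (1988). Queries and concept learning. *Machine Learning*.
- Angluin, D. and Kharitonov, M. (1995). When won't membership queries help? *JCSS*.
- Blum, A., Hellerstein, L., and Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS*.
- Blum, A. and Rudich, S. (1995). Fast learning of $k$-term DNF formulas with queries. *JCSS*.
- De, A., Diakonikolas, I., and Servedio, R. A. (2015). Learning from satisfying assignments. *SODA*.
- Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*.
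- Klivans, A. R. and Servedio, R. A. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*.
- Rompel, J. (1990). One-way functions are necessary and sufficient for secure signatures. *STOC*.
- Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*.
- Valiant, L. G. (1984). A theory of the learnable. *CACM*.

# Appendix

## A Additional related work

**Stems and relevant variables.** Flipping bits of a positive example to obtain most of a term goes back to Blum and Rudich (1995), and is developed by Alman et al. (2025b). Lemma 8 is a version for terms of nearly equal size. Walking between a negative and a positive point to find relevant variables is standard (Blum et al., 1995), and Lemma 6 is a variant of this.

**Covering a sample.** De et al. (2015) generate candidate terms by intersecting random positive examples. The proof of Theorem 4 combines this idea with greedy covering and Occam's razor, as in Haussler (1988).

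## B Proofs

### B.1 Lower bound for exact DNFs

*Proof of Proposition 1.* Suppose such a learner exists. Let $g$ be an unknown $k$-junta on $m$ variables, with $k=\lfloor\log_2m\rfloor\ge3$.

Generate a key pair. With the public key fixed, verification of a message $u$ and signature $\sigma$ is a circuit with $G=\mathrm{poly}(m)$ gates of fan-in two. Introduce variables $v$ for the gate values. Let $\mathrm{Bad}(u,\sigma,v)$ say that some gate value is inconsistent with its inputs, or that the output gate is $0$. This is a DNF with at most $4G+1$ terms, each of size at most three. Set
$$f(u,\sigma,v)=\mathrm{Bad}(u,\sigma,v)\vee g(u).$$
By splitting on extra variables, each term of $\mathrm{Bad}$ becomes at most $2^k\le m$ terms of size exactly $k$. The junta $g$ is also a disjunction of at most $m$ such terms. So $f$ is an exact DNF on $n=\mathrm{poly}(m)$ variables with at most $s=m(4G+2)$ terms.

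We simulate the learner on $f$. To supply an example, draw $(u,g(u))$, sign $u$, and append the correct gate values. The label of this point is $g(u)$.

To answer a membership query, return $1$ if $\mathrm{Bad}$ holds. Otherwise, if $u$ has appeared in an example, return its label. In the remaining case, abort.

An aborting query contains a valid signature on a new message. With $g$ hardwired, the simulation is a circuit of size $m^{o(\log m)}$ with a signing oracle. By Assumption 2, it aborts with probability $o(1)$, uniformly in $g$.

Until it aborts, the simulation is exact. So with probability $2/3-o(1)$ it yields a hypothesis $h$ with error at most $1/10$. To predict $g(u)$, sign $u$, append the gate values, and evaluate $h$. This predictor has the same error as $h$, contradicting Assumption 1. ∎

### B.2 Warmup: finding one term of any DNF

**Lemma 5.** *Let $f$ be any $s$-term DNF, let $w\ge\log_2(4s)$, and let $C$ be dense. Draw $z$ uniformly from the points containing $C$. With probability at least $1/4$, the point $z$ is positive and every target term $T\subseteq z$ has $|T\setminus C|\le w$.*

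*Proof.* Each target term lies in $z$ with probability at most $2^{-|T\setminus C|}$. Hence $z$ contains a target term with $|T\setminus C|>w$ with probability at most $s2^{-w}\le1/4$. It is positive with probability at least $1/2$. ∎

The procedure $\mathsf{Test}(C)$ queries $t$ independent uniform points containing $C$. It returns a negative one if it sees one, and otherwise $C$ *passes*. A term containing a target term always passes. A term that is not dense passes with probability at most $2^{-t}$.

*Proof of Proposition 2.* Let $w=\lceil\log_2(4s)\rceil$, and start with $C$ equal to the given point. Test every shorter term whose symmetric difference with $C$ has size at most $2w+1$. If one passes, replace $C$ by it and repeat.

There are at most $(n+1)(2n+1)^{2w+1}$ tests. With $t=O(w\log n)$, only dense terms pass, with probability $0.99$. In that case the final $C$ is dense. By Lemma 5, some target term $T$ has $|T\setminus C|\le w$ and lies in a common point with $C$.

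Suppose $|C\setminus T|>w$. Removing $w+1$ literals of $C\setminus T$ from $C\cup T$ gives a shorter term that contains $T$. That term would have been tested and would have passed, a contradiction. So $C$ and $T$ differ in at most $2w$ literals, and we output all terms this close to $C$.

For the lower bound, let $j=\lfloor\log_2s\rfloor$ and choose a uniformly random set $J$ of $j$ variables. The disjunction of all $2^j$ terms on exactly these variables is identically $1$, so the algorithm's output is independent of $J$. Each listed term is a target term for at most one $J$. The list size must therefore be at least $0.99\binom nj=n^{\Omega(\log s)}$. ∎

### B.3 Approximating a term that covers a given point

From now on $f$ is an $(s,k,\Delta)$-DNF. Set
$$w=\lceil\log_2(4s)\rceil+\Delta,\qquad d_0=\lceil4s\ln(8s^2)\rceil,\qquad W=s(2d_0+\Delta).$$

#### B.3.1 Three subroutines

**Lemma 6.** *Given a negative point $x$ and a positive point $z$, one can compute with $O(n^2)$ queries a set $\mathsf{Suspects}(x,z)\subseteq z\setminus x$. This set has at most $s$ literals and meets every target term $T\subseteq z$.*

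*Proof.* While $x$ differs from $z$ on a coordinate whose flip keeps $x$ negative, make that flip. Call the final point $x^*$, and output $z\setminus x^*$.

Since $x^*$ is negative, each target term $T\subseteq z$ has a literal outside $x^*$. This literal is in the output.

For each output literal $\ell$, flipping its variable makes $x^*$ positive. So some target term $T_\ell$ has $T_\ell\setminus x^*=\{\ell\}$. These terms are distinct, so there are at most $s$ output literals. ∎

Let $z$ be positive and let $C\subseteq z$. The procedure $\mathsf{Repair}(C,z)$ runs the following loop. While $\mathsf{Test}(C)$ returns a negative point $x$, add a uniformly random literal of $\mathsf{Suspects}(x,z)$ to $C$. Each added literal lies in $z\setminus C$, so there are at most $n$ additions. The output has always passed a test.

**Lemma 7.** *For every target term $T\subseteq z$, the output of $\mathsf{Repair}(C,z)$ is contained in $C\cup T$ with probability at least $s^{-|T\setminus C|}$. The same holds if $\mathsf{Test}$ is replaced by any procedure that either passes its input or returns a negative point containing it.*

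*Proof.* We induct on $|T\setminus C|$. If $T\subseteq C$, no negative point contains $C$, so the procedure stops. Otherwise, either it stops, or by Lemma 6 it adds a literal of $T\setminus C$ with probability at least $1/s$. ∎

The procedure $\mathsf{Stem}(z)$ takes a positive point and marks each coordinate independently with probability $p=1/(4s)$. Starting from $z$, it visits each marked coordinate once and flips it if the result is positive. Call the final point $x$. The output $P$ consists of the literals of $x$ whose flip makes $x$ negative.

**Lemma 8.** *With probability at least $1/2$, there is a target term $T\subseteq z$ with $P\subseteq T$ and $|T\setminus P|\le W$.*

*Proof.* For a target term $T\subseteq z$, let $z_T$ be $z$ with every marked coordinate outside the variables of $T$ flipped. We define two events.

For each target term not contained in $z$, fix one coordinate on which $z$ violates it. Let $E_1$ be the event that none of these coordinates is marked. Then $\Pr[E_1]\ge1-sp=3/4$.

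Let $E_2$ be the following event: for all target terms $T\subseteq z$ and $T'$ with $|T'\setminus T|\ge2d_0$, the point $z_T$ violates at least two literals of $T'$. Fix such a pair. A literal of $T'\setminus T$ that negates a literal of $T$ is always violated. The others are violated independently, each with probability $p$ or $1-p\ge p$. Take two disjoint groups of $d_0$ literals in $T'\setminus T$. The probability that one of the groups has no violation is at most $2e^{-pd_0}\le1/(4s^2)$. A union bound gives $\Pr[E_2]\ge3/4$.

Assume both events hold, and let $T$ be a target term contained in the final point $x$. By $E_1$, we have $T\subseteq z$. No coordinate is flipped twice, so no variable of $T$ was flipped, and $T$ was satisfied throughout. Hence every marked coordinate outside $T$ was flipped, and $x=z_T$.

Flipping a variable outside $T$ keeps $x$ positive, so $P\subseteq T$.

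Now let $\ell\in T\setminus P$. Flipping $\ell$ in $x$ gives a point containing some target term $T'$. Then $\ell\in T\setminus T'$, and $x$ violates at most one literal of $T'$. By $E_2$,
$$|T\setminus T'|\le|T'\setminus T|+\Delta\le2d_0+\Delta.$$
There are at most $s$ choices of $T'$, so $|T\setminus P|\le W$. ∎

#### B.3.2 Centers and random deletions

A *center* is a dense term with at most $k$ literals. For a list $\mathcal K$ of terms, define
$$\mathrm{gap}(C)=\min_{K\in\mathcal K}|K\setminus C|,$$
with value $\infty$ if the list is empty. The list is *valid* if each member is a center whose gap, relative to the earlier members, exceeds $3w$. A member $K$ *captures* a target term $T$ if $|K\setminus T|\le3w$. Thus $T$ is uncaptured exactly when $\mathrm{gap}(T)>3w$.

**Lemma 9.** *A valid list has at most $s$ members, each with at least $k-2w$ literals. If a member $K$ captures $T$, then $|T\setminus K|\le5w$.*

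*Proof.* By Lemma 5, each center $K$ has a target term $T_K$ with $|T_K\setminus K|\le w$. Then $|K\cap T_K|\ge k-\Delta-w\ge k-2w$. This gives the size bound. Since $|K|\le k$, it also gives $|K\setminus T_K|\le2w$.

If $K$ precedes $K'$ and $T_K=T_{K'}$, then $|K\setminus K'|\le2w+w$, contradicting validity. So the list has at most $s$ members.

Finally, if $K$ captures $T$, then $|T\setminus K|=|T|-|K|+|K\setminus T|\le2w+3w$. ∎

For a positive point $z$ and a term $C\subseteq z$, the procedure $\mathsf{Trial}(C,z)$ runs as follows.

1. Compute $P=\mathsf{Stem}(z)$.
2. Choose $A\in\mathcal K\cup\{C\}$ and $D\in\{0,\dots,n\}$ uniformly. Set $q=1$ if $D\le8w$, and $q=8w/D$ otherwise.
3. Form a random subset $Z$ of the $2n$ literals by independent choices. Include each literal outside $A$ with probability $q$. Include each literal of $A\setminus P$ with probability $q/(2W)$. Include no literal of $A\cap P$.
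4. Output $C'=\mathsf{Repair}(C\setminus Z,z)$.

The trial *succeeds* if one of the following conditions holds. The learner can check both.

- **(a)** $|C'|\le k$ and $\mathrm{gap}(C')>3w$.
- **(b)** $|C'|<|C|$ and $\mathrm{gap}(C')>4w$.

**Lemma 10.** *Suppose $\mathcal K$ is valid and $|C|\ge k$. Suppose also that every target term $T\subseteq z$ is uncaptured and has $|T\setminus C|\le w$. Then $\mathsf{Trial}(C,z)$ succeeds with probability at least*
$$\pi:=\frac{(2W)^{-32w}\,s^{-23w}}{16(s+1)(n+1)}.$$

*Proof.* With probability at least $1/2$, Lemma 8 provides a target term $T\subseteq z$ with $P\subseteq T$ and $|T\setminus P|\le W$. Fix $P$ and $T$.

With probability at least $1/((s+1)(n+1))$, step 2 picks an $A$ minimizing $|A\setminus T|$ and picks $D=|A\setminus T|$. Fix these choices too. By Lemma 9 and the hypothesis on $C$, we have $|A|\ge k-2w$. Hence
$$|T\setminus A|\le D+2w,\qquad |B\setminus T|\ge D\quad\text{for all }B\in\mathcal K\cup\{C\}.\tag{B.1}$$

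Call a set $Y$ of literals outside $T$ *good* if $|Y\cap A|\le32w$ and, in addition:

- when $q=1$, the set $Y$ contains every literal outside $T$;
- when $q<1$, we have $|Y\cap B|>4w$ for all $B\in\mathcal K\cup\{C\}$.

**Claim 1:** $Z\setminus T$ is good with probability at least $\frac14(2W)^{-32w}$.

**Proof:** Let $Y^*$ contain each literal outside $T$ independently with probability $q$. If $q=1$, then $|Y^*\cap A|=D\le8w$, so $Y^*$ is good.

If $q<1$, then $\mathbb E|Y^*\cap A|=8w$. By Markov's inequality, $|Y^*\cap A|>32w$ with probability at most $1/4$. By (B.1), each $|Y^*\cap B|$ is binomial with mean at least $8w$. The Chernoff bound gives
$$\Pr\big[|Y^*\cap B|\le4w\big]\le e^{-w}\le\frac1{4s}.$$
So $Y^*$ is good with probability at least $1-\frac14-\frac{s+1}{4s}\ge\frac14$.

The sets $Z\setminus T$ and $Y^*$ have the same law outside $A$. Since $P\subseteq T$, each of the $D$ literals of $A\setminus T$ enters $Z$ with probability $q'=q/(2W)$. For $0\le j\le D$,
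$$(q')^j(1-q')^{D-j}\ge(2W)^{-j}q^j(1-q)^{D-j}.$$
A good set $Y$ has $j=|Y\cap A|\le32w$. Therefore $\Pr[Z\setminus T=Y]\ge(2W)^{-32w}\Pr[Y^*=Y]$. Summing over good sets proves the claim.

**Claim 2:** $|Z\cap T|\le22w$ with probability at least $1/2$, independently of $Z\setminus T$.

**Proof:** The two sets depend on choices for disjoint sets of literals. By (B.1) and $qD\le8w$,
$$\mathbb E|Z\cap T|\le q|T\setminus A|+\frac{|T\setminus P|}{2W}\le10w+\frac12\le11w.$$
Markov's inequality proves the claim.

Suppose the events of both claims hold, and write $Y=Z\setminus T$. Then $|T\setminus(C\setminus Z)|\le w+22w$. By Lemma 7, with probability at least $s^{-23w}$,
$$C'\subseteq(C\setminus Z)\cup T=(C\cup T)\setminus Y.$$

If $q=1$, this says $C'\subseteq T$. Then $|C'|\le k$ and $\mathrm{gap}(C')\ge\mathrm{gap}(T)>3w$, so (a) holds.

If $q<1$, then $|K\setminus C'|\ge|K\cap Y|>4w$ for every $K\in\mathcal K$. Also,
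$$|C'|\le|C|+|T\setminus C|-|C\cap Y|<|C|+w-4w.$$
So (b) holds. The product of the probabilities above is $\pi$. ∎

#### B.3.3 The search

The procedure $\mathsf{Capture}(y)$ takes a positive point and extends a persistent list $\mathcal K$. It sets $C=y$ and runs in *batches* of at most $M$ attempts. An attempt draws a uniform point $z\supseteq C$ and, if $z$ is positive, runs $\mathsf{Trial}(C,z)$.

- If (a) holds, it appends $C'$ to $\mathcal K$, resets $C=y$, and starts a new batch.
- If only (b) holds, it sets $C=C'$ and starts a new batch.
- If an entire batch has no success, or if $\mathcal K$ has more than $s$ members, it returns.

**Lemma 11.** *Let $\eta\in(0,1)$, and suppose $\mathcal K$ is valid. For suitable $M$ and $t$, the procedure $\mathsf{Capture}(y)$ runs in time $\mathrm{poly}(n,\log(1/\eta))\cdot(s+\Delta)^{O(w)}$. With probability at least $1-\eta$, the final list is valid and captures some target term $T\subseteq y$.*

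*Proof.* Between resets, $|C|$ strictly decreases. So there are at most $N=(s+1)(n+1)$ batches, and at most $NM(n+1)$ tests. Take
$$M=\Big\lceil\frac4\pi\ln\frac{2N}\eta\Big\rceil,\qquad t=\Big\lceil\log_2\frac{2NM(n+1)}\eta\Big\rceil.$$
Since $W=\mathrm{poly}(s+\Delta)$, the running time is as stated. Except with probability $\eta/2$, only dense terms pass a test. In that case $\mathcal K$ stays valid and $C$ stays dense. By Lemma 9, the list never has more than $s$ members.

Call a batch *promising* if, at its start, $\mathcal K$ is valid and one of the following holds:

1. $C=y$, and no target term contained in $y$ is captured.
2. $C$ is dense, $|C|>k$, and $\mathrm{gap}(C)>4w$.

In case 1 we have $z=y$, and Lemma 10 applies directly.

In case 2, Lemma 5 shows that with probability at least $1/4$, the point $z$ is positive and every target term $T\subseteq z$ has $|T\setminus C|\le w$. Each such term is uncaptured, because
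$$\mathrm{gap}(T)\ge\mathrm{gap}(C)-|T\setminus C|>3w.$$
So Lemma 10 applies again.

Each attempt in a promising batch therefore succeeds with probability at least $\pi/4$. Except with probability $Ne^{-M\pi/4}\le\eta/2$, every promising batch has a success.

Exclude both failure events. A batch with $C\ne y$ follows a trial in which (b) held and (a) did not. Hence $|C|>k$, and the batch is promising. The procedure can thus return only from a batch with $C=y$ that is not promising. At that moment, some target term contained in $y$ is captured. ∎

### B.4 End-to-end results

*Proof of Theorem 3.* The learner keeps the list $\mathcal K$ and a pool of nodes, both initially empty. A node is a triple $(U,y,j)$, where $y$ is a positive point, $U\subseteq y$, and $j$ is a depth. The hypothesis is the disjunction of the terms $U$ in the pool.

- On a positive counterexample $y$, run $\mathsf{Capture}(y)$. Then add the node $(K\cap y,y,0)$ for each $K\in\mathcal K$.
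- On a negative counterexample $x$, remove one node $(U,y,j)$ with $U\subseteq x$. If $j<5w$, add the node $(U\cup\{\ell\},y,j+1)$ for each $\ell\in\mathsf{Suspects}(x,y)$.

Set $\eta=\delta/(s^28^w+1)$. With probability at least $1-\delta$, the first $s^28^w+1$ calls to $\mathsf{Capture}$ satisfy the conclusion of Lemma 11. Assume they do.

Let $y$ be the counterexample in one of these calls. After the call, choose a target term $T\subseteq y$ and a center $K$ capturing it.

**Claim:** From then on, the pool always contains a node $(U,y,j)$ with $U\subseteq(K\cap y)\cup T$ and $|T\setminus U|\le5w-j$.

**Proof:** The node $(K\cap y,y,0)$ qualifies, by Lemma 9 and $T\subseteq y$. Suppose a negative point $x$ removes a qualifying node. Since $U\subseteq x$, we have $T\not\subseteq U$, and so $j<5w$. By Lemma 6, some suspect lies in $T\setminus x\subseteq T\setminus U$. The corresponding child qualifies, which proves the claim.

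Every later hypothesis therefore accepts all points containing $(K\cap y)\cup T$.

Give $y$ the *type* $(T,K,K\setminus y)$. A later counterexample of the same type would contain $(K\cap y)\cup T$ and so would already be accepted. Hence types do not repeat. Since $K\setminus y\subseteq K\setminus T$ and $|K\setminus T|\le3w$, there are at most $s^28^w$ types. This bounds the number of positive counterexamples.

Each positive counterexample creates at most $s$ roots. Each root generates at most $\sum_{j\le5w}s^j\le2s^{5w}$ nodes. Every negative counterexample removes a node, so there are at most $2s^{5w+3}8^w$ of them.

The learner thus reaches $h\equiv f$ after $s^{O(w)}$ equivalence queries. Lemmas 6 and 11 give the running time. ∎

*Proof of Theorem 4.* Draw $m$ examples. Run $\mathsf{Capture}$ on each positive one, with $\eta=\delta/(3m)$. Except with probability $\delta/3$, the final list is valid and every positive example contains a captured target term.

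We build the hypothesis greedily. Let $S$ be the multiset of positive examples not yet covered. While $|S|>\varepsilon m/2$, repeat the following attempt.

1. Choose $K\in\mathcal K$ and $b\in\{1,\dots,3w+1\}$ uniformly. Draw $y_1,\dots,y_{3w+1}$ independently and uniformly from $S$. Write $U_j=K\cap y_1\cap\dots\cap y_j$.
2. Compute $U=\mathsf{Repair}(U_b,y_1)$, with $\mathsf{Test}$ replaced by a scan of the negative examples.
3. If at least $|S|/(2s)$ members of $S$ contain $U$, add $U$ to the hypothesis and update $S$.

We bound the success probability of an attempt. Some captured term $T$ is contained in at least $|S|/s$ members of $S$. Call this multiset $S_T$. The chosen $K$ captures $T$ with probability at least $1/s$, and $y_1\in S_T$ with probability at least $1/s$.

Suppose fewer than half the members of $S_T$ contain $U_j$. Then, with probability at least $1/(2s)$, the point $y_{j+1}$ lies in $S_T$ and does not contain $U_j$. Intersecting with it removes a literal of $K\setminus T$, which can happen at most $3w$ times.

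The index $b$ is independent of these draws. So with probability at least $s^{-2}(2s)^{-3w}/(3w+1)$, the center $K$ captures $T$, the points $y_1,\dots,y_b$ lie in $S_T$, and at least half of $S_T$ contains $U_b$.

In that case $K\cap T\subseteq U_b$, so $|T\setminus U_b|\le5w$ by Lemma 9. By Lemma 7, we get $U\subseteq U_b\cup T$ with probability at least $s^{-5w}$. Such a $U$ is accepted in step 3.

Each attempt thus succeeds with probability $s^{-O(w)}$. The loop ends after at most $r=\lceil2s\ln(2/\varepsilon)\rceil$ successes. Except with probability $\delta/3$, this takes at most $r\,s^{O(w)}\log(3r/\delta)$ attempts.

The output has at most $r$ terms. It rejects every negative example and has empirical error at most $\varepsilon/2$. There are at most $(3^n+1)^r$ DNFs with at most $r$ terms. By the Chernoff bound, a DNF with true error above $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $e^{-\varepsilon m/8}$. Taking $m=O((nr+\log(1/\delta))/\varepsilon)$ makes the union bound at most $\delta/3$. ∎
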